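\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\dr}{d^{\rm rank}}
\newcommand{\dt}{d^{\rm thr}}
\newcommand{\dpop}{d^{\rm pop}}

\begin{document}
\title{\LARGE Limits of $k$-wise Sure Screening for the\\ Elliptical Copula Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Joint screening rules score a covariate by the largest value of a statistic over groups of at most $k$ covariates that contain it. The rank canonical correlation procedure of He, Zhang, Ji and Zhang for the Elliptical Copula Regression (ECR) model is such a rule. Its guarantees assume that small groups reveal every important covariate. We study how many covariates a rule must retain, in the worst case and whatever its statistic, when this assumption is replaced by a lower bound on the coefficients. Let the latent correlation matrix have condition number at most a fixed $K>1$. Let at most $s=\lfloor n^\nu\rfloor$ of the $p>n$ coefficients be nonzero, each of magnitude at least $n^{-\kappa}$, where $0<\nu<2\kappa$, $\log p=O(n^\xi)$ and $2\kappa+\nu+\xi<1$. Put $\mu=\log\{(\sqrt K+1)/(\sqrt K-1)\}$ and $k^*=\kappa\mu^{-1}\log n$. For $k\le k^*-C$, sure screening requires retaining $p/(5k^4)$ covariates. For every $k=o(s)$ it requires retaining $\min\{p/\log^2n,\,n^{c\log n}\}$. A new randomized Kendall's tau rule with $k=k^*+O(\log\log n)$ achieves sure screening with at most
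\[
\exp\big\{(\kappa\nu-\nu^2/4+o(1))\,\mu^{-1}\log^2n\big\}
\]
covariates. When $\log p/\log^2n\to\infty$, the constant in this exponent cannot be improved by any rule with $k=n^{o(1)}$, nor by any rule with $k\le\sqrt p$ whose threshold is fixed in advance.

\vspace{1em}

\section{Introduction}
The purpose of sure screening is to pass from a very large number $p$ of covariates to fewer than $n$ without losing an important one. Fan and Lv \cite{FL} ranked covariates by marginal correlation, and later procedures used Kendall's tau \cite{LPZZ} or distance correlation \cite{LZZ}. Marginal procedures can miss an important covariate whose association with the response is cancelled by other covariates \cite{FL,GJWY}. A natural remedy is to examine small groups. Jin, Zhang and Zhang \cite{JZZ} screen small connected subgraphs of the thresholded Gram matrix. Ke and Yang \cite{KY} score a covariate by its largest likelihood ratio over such subgraphs. Kong, Liu, Yao and Zhou \cite{KLYZ} use the largest canonical correlation between the response and a group of $k$ covariates. He, Zhang, Ji and Zhang \cite{HZJZ} extend this last procedure to the Elliptical Copula Regression (ECR) model through Kendall's tau. They suggest that a larger $k$ may be more accurate, and report that $k=2$ suffices in their simulations.

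The guarantees for these rules assume that small groups are enough. Assumption 3 of \cite{HZJZ} places every important covariate in a group of neighbours whose canonical correlation with the response is at least of order $n^{-\kappa}$. In \cite{KY} the important covariates must split into weakly correlated clusters no larger than the groups examined. Neither condition follows from a bounded condition number and a lower bound on the nonzero coefficients. One may therefore ask whether a larger $k$, or a better statistic, would make such conditions unnecessary. The negative results that we know of do not answer this question. The analysis in \cite{GJWY} concerns marginal regression, and Wang, Leng and Dunson \cite{WLD} treat screening statistics that are linear in the response. Verzelen \cite{V} treats all procedures, but his obstruction is a shortage of observations.

This paper has two main contributions. The first is a set of lower bounds for every rule that maximizes a statistic over groups of size at most $k$. The statistic may be any measurable function of the response and the group's data, and may use the labels of the covariates and external randomness. The finite-sample forms of these bounds do not depend on the sample size. They show that in a well-conditioned model of ultra-high dimension, with polynomial sparsity $s$ and polynomially small coefficients, no such rule with $k=o(s)$ can guarantee a screened set of polynomial size. In particular, Assumption 3 of \cite{HZJZ} cannot be replaced by a lower bound of order $n^{-\kappa}$ on the coefficients, whatever statistic is used in place of the canonical correlation. The main construction is a tree of Hadamard matrices. It contains quasi-polynomially many exact copies of one regression model and still has a bounded condition number.

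The second contribution is a rank-based procedure that matches these bounds. Under Assumptions 1 and 2 below, and for $\log p\gg\log^2n$, it locates within $O(\log\log n)$ the group size at which the minimax size of the screened set drops from $p^{1-o(1)}$ to $\exp(O(\log^2n))$. For all larger $k=n^{o(1)}$ it attains the exact constant in the exponent. The procedure is randomized. We show that for rankings by functions of population correlation matrices, such as the canonical correlation, the optimal constant is exactly twice as large.

Several ingredients are classical. The rate $(\sqrt K-1)/(\sqrt K+1)$ is the decay rate for inverses of band matrices found by Demko, Moss and Smith \cite{DMS}. Our matrices are not banded, and we recover the rate with the exponential weights of Combes and Thomas \cite{CT}, applied to layers chosen for the purpose. Sampling in proportion to squared matrix entries is familiar from matrix sparsification \cite{AM}. The use of exponential variables to estimate a sum by an extreme value appears in \cite{C}.

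We write $|x|_1$ and $|x|_2$ for the $\ell_1$ and Euclidean norms of a vector, and $|J|$ for the cardinality of a set. For a matrix $A$, $\|A\|_F$ is the Frobenius norm, $\|A\|_\infty$ is the largest absolute entry, and $A_{I\times J}$ is a submatrix. The unqualified word ``norm'' means the spectral norm. The response has index $0$, $e_0$ is the corresponding unit vector, and $[p]=\{1,\dots,p\}$.

Section 2 defines the model, the class of rules and the new procedure. Section 3 states the results. Section 4 constructs the example behind the main lower bound, and Section 5 discusses what remains open. The proofs are in the Appendix.

\section{Methodology}
\subsection{Elliptical Copula Regression Model}
We observe $n\ge2$ independent copies of $(Y,X_1,\dots,X_p)$. As in \cite{HZJZ}, there are unknown strictly increasing functions $f_0,\dots,f_p$ such that
\[
(f_0(Y),f_1(X_1),\dots,f_p(X_p))^\top\overset{d}{=}\zeta\,\Sigma^{1/2}U.
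\]
Here $\Sigma$ is a positive definite correlation matrix, $U$ is uniform on the unit sphere of $\mathbb R^{p+1}$, and $\zeta>0$ is independent of $U$. We need no moment condition on $\zeta$. The coefficient vector is $\beta=\Sigma_{[p]\times[p]}^{-1}\Sigma_{[p]\times\{0\}}$, and the set of important covariates is $\cM_*=\{j:\beta_j\ne0\}$.

\begin{definition}
For $K>1$, an integer $s\ge1$ and $0<b\le1$, let $\cC=\cC(K,s,b)$ be the set of correlation matrices with
\[
\lambda_{\max}(\Sigma)\le K\lambda_{\min}(\Sigma),\qquad 1\le|\cM_*|\le s,\qquad \min_{j\in\cM_*}|\beta_j|\ge b.
\]
\end{definition}
Every $\Sigma\in\cC$ has its eigenvalues in $[1/K,K]$. For fixed $K$, it therefore satisfies Assumption 2 of \cite{HZJZ} and their condition $\lambda_{\max}(\Sigma)=O(n^\tau)$ with $\tau=0$. Throughout,
\[
q=\frac{\sqrt K-1}{\sqrt K+1},\qquad \mu=\log\frac1q,\qquad \theta=\frac{K-1}{K+1}=\frac{2q}{1+q^2}.
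\]

\subsection{Joint Screening for the ECR Model}
\subsubsection{Rules of Order $k$}
\begin{definition}
A \emph{rule of order $k$} is a family of statistics $\phi_{i,J}\in[-\infty,\infty)$, indexed by $i\in J\subset[p]$ with $|J|\le k$. Each $\phi_{i,J}$ is a measurable function of the $n$ observations of $(Y,(X_j)_{j\in J})$ and of a common random element independent of the data. The score of covariate $i$ is
\[
\omega_i=\max_{J\ni i,\ |J|\le k}\phi_{i,J}.
\]
The screened set at threshold $t$ and the \emph{minimum model size} are
\[
\hat\cM_t=\{i:\omega_i>t\},\qquad D=\Big|\Big\{j:\omega_j\ge\min_{i\in\cM_*}\omega_i\Big\}\Big|.
\]
\end{definition}
Marginal procedures have order one. The one-step procedures of \cite{KLYZ,HZJZ} have order $k$ for every choice of neighbourhoods, since we may put $\phi_{i,J}=-\infty$ on the groups that are not examined. The ranking step of \cite{KY}, without factor adjustment, also has this form.

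Screening is done either by keeping the top $d$ scores or by fixing a threshold, and \cite{HZJZ} analyses both versions. Let $\dr_k$ be the least $d$ for which some rule of order $k$ satisfies
\[
\PP(D\le d)\ge0.9
\]
under every ECR model with $\Sigma\in\cC$. Let $\dt_k$ be the least $d$ for which some rule of order $k$ and some nonrandom $t$ satisfy
\[
\PP(\cM_*\subset\hat\cM_t,\ |\hat\cM_t|\le d)\ge0.9
\]
under the same models. The rules may depend on $n,p,K,s,b$. Both quantities are nonincreasing in $k$, and $\dr_k\le\dt_k$. Ties count against a rule in the definition of $D$, but the lower bounds on $\dr_k$ do not rely on this. Their proofs only compare scores, so they also apply when ties are broken by label or at random.

\subsubsection{Kendall's tau Based Estimators}
Let $\hat\tau_{jl}$ be the sample Kendall's tau of variables $j$ and $l$. Put $\hat S_{jl}=\sin(\pi\hat\tau_{jl}/2)$ and $\hat S_{jj}=1$. The population value satisfies $\Sigma_{jl}=\sin(\pi\tau_{jl}/2)$ \cite{LMS}. Hoeffding's inequality for U-statistics \cite{H} states that $\PP(|\hat\tau_{jl}-\tau_{jl}|>x)\le2\exp(-\lfloor n/2\rfloor x^2/2)$. A union bound gives
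\begin{equation}\label{eq:kendall}
\PP(\|\hat S-\Sigma\|_\infty>\eta)\le(p+1)^2\exp\{-(n-1)\eta^2/\pi^2\}.
\end{equation}
The rank canonical correlation of \cite{HZJZ} is given by $(\hat\rho^c_J)^2=\hat S_{\{0\}\times J}\hat S_{J\times J}^{-1}\hat S_{J\times\{0\}}$.

\subsubsection{Screening procedure}\label{sec:proc}
Fix $\delta\in(0,1)$ and define
\begin{gather*}
\mu_\delta=(1-\delta)\mu,\qquad B=\frac{2K}{\delta b^2},\qquad k_\delta=\Big\lfloor\frac{\log B}{2\mu_\delta}\Big\rfloor,\qquad s_\ell=\min\{s,Be^{-2\mu_\delta\ell}\},\\
\alpha=\frac{\delta q^2}{16K},\qquad \eta=\frac{\delta b}{24K^{3/2}\sqrt{s+1}},\qquad w_*=\prod_{\ell=1}^{k_\delta}\frac{\alpha^2}{4s_\ell}.
\end{gather*}
Note that $s_\ell\ge1$ for $\ell\le k_\delta$. A \emph{path to $i$} is a sequence $P=(j_0,\dots,j_r)$ of distinct indices with $j_0=0$, $j_r=i$ and $1\le r\le k_\delta$. Its weight is
\[
\hat w(P)=\prod_{h=1}^r\hat w_{j_{h-1}j_h},\qquad \hat w_{jl}=\hat S_{jl}^2\,I\{|\hat S_{jl}|>2\eta\}.
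\]
Draw independent standard exponential variables $E_P$, one for each path, and set
\begin{equation}\label{eq:score}
\omega_i=\max_{P\text{ a path to }i}\hat w(P)/E_P.
\end{equation}
We call this \emph{path screening}. A path involves at most $k_\delta$ covariates, so this is a rule of order $k_\delta$. It uses the data only through ranks.

\section{Theoretical properties}
We first state the asymptotic conclusions, under two assumptions.

\medskip
\textbf{Assumption 1} $K>1$ is fixed, $b=n^{-\kappa}$ and $s=\lfloor n^\nu\rfloor$, with constants $0<\nu<2\kappa$.

\medskip
\textbf{Assumption 2} $p>n$ and $\log p=O(n^\xi)$ for some $\xi>0$ with $2\kappa+\nu+\xi<1$.

\medskip
Every member of $\cC$ has $|\cM_*|\le K/b^2$, so the restriction on $\nu$ excludes only the endpoint of the possible range. Assumption 2 makes Kendall's tau accurate enough for the upper bound. Define
\[
k^*=\frac{\kappa\log n}{\mu},\qquad Q_n(x)=\exp\Big\{\frac{\log^2n}{\mu}\int_0^x\min(\nu,2u)\,du\Big\}.
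\]
In particular, $Q_n(\kappa)=\exp\{(\kappa\nu-\nu^2/4)\mu^{-1}\log^2n\}$.

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, there is a constant $C=C(K)$ such that the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $k\le k^*-C$, then $\dr_k\ge p/(5k^4)$.
\item[(b)] If $k=o(s)$ and $\log k/\log n\to\gamma\in[0,\nu]$, then
\[
\dr_k\ge\min\big\{p/\log^2n,\ Q_n(\kappa-\gamma/2)^{1-o(1)}\big\}.
\]
\item[(c)] If $k\ge k^*+C\log\log n$, then $\dr_k\le\dt_k\le Q_n(\kappa)^{1+o(1)}$.
\item[(d)] If $k\ge k^*+C\log\log n$ and $\log p/\log^2n\to\infty$, then
\[
\dr_k=Q_n(\kappa)^{1+o(1)}\ \text{ for }k=n^{o(1)},\qquad \dt_k=Q_n(\kappa)^{1+o(1)}\ \text{ for }k\le\sqrt p.
\]
\end{enumerate}
\end{theorem}
By (a), a rule of fixed order must retain a constant fraction of all covariates. By (b), when $p$ is polynomial in $n$, a rule of order $o(s)$ can guarantee a reduction by a factor of at most $\log^2n$. In ultra-high dimension, a bound that does not depend on $p$ becomes available near the order $k^*$. It remains superpolynomial for every $k=o(s)$.

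Theorem \ref{thm:main} follows from the next three results, which hold for all $n$ and $K$ and do not use Assumptions 1 and 2. In the two lower bounds, $\PP_\Sigma$ is the law of a sample from $RG$, where $G\sim N(0,\Sigma)$ and $R>0$ is independent of $G$ with any prescribed law. They therefore hold for the Gaussian linear model and for each multivariate $t$ model, with known transformations.

\begin{theorem}\label{thm:small}
Suppose that $k+1\le\min(s,p/2)$ and $b\le(1-q^2)q^{k+1}$. For every rule of order $k$ and every $d\ge1$, there is $\Sigma\in\cC$ with
\[
\PP_\Sigma(D\le d)\le4k^4d/p.
\]
\end{theorem}
The reason is that an important covariate can be joined to the response only by a chain of correlations too long to fit in one group. The next theorem shows that an obstruction remains for much larger groups.

\begin{theorem}\label{thm:tree}
Let $T\ge1$ and $L\ge2$ be integers. Let $m_1,\dots,m_L$ be powers of two with $m_1=m_L=1$, and put $\Lambda=\prod_{\ell=1}^L(2m_\ell-1)$. Suppose that
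\begin{equation}\label{eq:adm}
m_\ell\le\frac{2(1-q^2)^2q^{2\ell}}{Tb^2}\quad(1\le\ell\le L),\qquad 2T+\sum_{\ell=1}^Lm_\ell\le s,\qquad 4TL\Lambda\le p.
\end{equation}
Consider any rule of order $k$ and any $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is $\Sigma\in\cC$ with $\PP_\Sigma(D\le\varepsilon T\Lambda)\le2\varepsilon+2k/(\varepsilon T)$.
\item[(ii)] If $t$ is nonrandom and $\PP_\Sigma(\cM_*\subset\hat\cM_t)\ge1-\varepsilon$ for all $\Sigma\in\cC$, then there is $\Sigma\in\cC$ with
\[
\PP_\Sigma(|\hat\cM_t|\le T\Lambda/2)\le2\varepsilon+8kL\Lambda/p.
\]
\end{enumerate}
\end{theorem}
The sample size appears in neither lower bound, so more observations do not help. In the other direction, path screening needs no analogue of Assumption 3 of \cite{HZJZ} and no natural order of the covariates.

\begin{theorem}\label{thm:upper}
For every ECR model with $\Sigma\in\cC$, path screening with threshold $t=w_*/n$ satisfies
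\[
\cM_*\subset\hat\cM_t\qquad\text{and}\qquad|\hat\cM_t|\le6n\Big(\frac{16K}{\alpha^2}\Big)^{k_\delta}\prod_{\ell=1}^{k_\delta}s_\ell
\]
with probability at least $1-(p+1)^2\exp\{-(n-1)\eta^2/\pi^2\}-(s+1)e^{-n}$.
\end{theorem}

Most screening statistics estimate a population quantity, whereas (\ref{eq:score}) stays random even if $\Sigma$ is known. To measure what this gains, let $\psi$ be any real function on correlation matrices of size at most $k+1$, and rank the covariates by
\[
\omega_i=\max\psi\big((\Sigma_{j_gj_h})_{0\le g,h\le r}\big).
\]
The maximum is over distinct indices $j_0=0,j_1,\dots,j_r=i$ with $r\le k$. Canonical and partial correlations are examples of such $\psi$. Let $\dpop_k$ be the minimum over $\psi$ of $\max_{\Sigma\in\cC}D$.

\begin{theorem}\label{thm:pop}
Suppose that Assumptions 1 and 2 hold, that $\log p/\log^2n\to\infty$, and that $k^*+C\log\log n\le k=n^{o(1)}$, with $C$ as in Theorem \ref{thm:main}. Then $\dpop_k=Q_n(\kappa)^{2+o(1)}$.
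\end{theorem}
Thus the best such ranking, computed without estimation error, retains essentially the square of the number that path screening retains.

Finally, the condition $k=o(s)$ in Theorem \ref{thm:main}(b) cannot be relaxed to $k\le s$. The following is a rank version of the usual consistency of best subset selection; compare \cite{X}. We include it to show that the lower bounds come from the form of the rule and not from a lack of information.

\begin{theorem}\label{thm:subset}
For $|J|\le s$ put $\phi_{i,J}=(\hat\rho_J^c)^2-b^2|J|/(8K)$, with value $-\infty$ if $\hat S_{J\times J}$ is not positive definite. Suppose that Assumptions 1 and 2 hold and $2\kappa+2\nu+\xi<1$. Then $\PP(D=|\cM_*|)\to1$, uniformly over ECR models with $\Sigma\in\cC$.
\end{theorem}

\section{A Hadamard Tree Example}\label{sec:example}
Fix parameters satisfying (\ref{eq:adm}). Take $T$ identical rooted trees of depth $L$, with the roots at depth one. A node at depth $\ell$ is a set of $2m_\ell$ covariates, and different nodes are disjoint. A node $u$ at depth $\ell<L$ has $2m_\ell-1$ children, written $uc$ for $1\le c<2m_\ell$. Each tree has $\Lambda$ leaves, and the number of its covariates is
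\[
N=\sum_{\ell=1}^L2m_\ell\prod_{h<\ell}(2m_h-1)\le2L\Lambda.
\]
Hence $TN\le p/2$. We call the remaining covariates \emph{isolated}.

For a node $u$ at depth $\ell$, number the rows of the Sylvester Hadamard matrix of order $2m_\ell$ from $0$ to $2m_\ell-1$. The rows are orthogonal and have entries $\pm1$. Row $0$ consists of ones, and every other row has exactly $m_\ell$ entries $+1$. Let $h_{u,c}\in\mathbb R^{p+1}$ be row $c$ divided by $\sqrt{2m_\ell}$, placed on the coordinates of $u$. Define
\begin{equation}\label{eq:sigma}
\Sigma^\circ=I+\theta\sum_{(x,y)}(xy^\top+yx^\top),
\end{equation}
where the sum is over the pair $(e_0,\,T^{-1/2}\sum_{u\text{ root}}h_{u,0})$ and the pairs $(h_{u,c},h_{uc,0})$, one for each edge of each tree.

Let $a$ be a leaf, and let $u_1,\dots,u_L=a$ be the nodes leading to it from its root, with $u_{\ell+1}=u_\ell c_\ell$. The \emph{chain} $C_a$ has $L$ layers. For $\ell<L$, layer $\ell$ consists of the $m_\ell$ covariates of $u_\ell$ on which $h_{u_\ell,c_\ell}$ is positive. Layer $L$ consists of the first covariate $i_a$ of $a$. Let $\cR_a$ be the set of covariates of the tree containing $a$ that lie outside $C_a$. Obtain $\Sigma^a$ from $\Sigma^\circ$ by setting to zero every off-diagonal entry that involves $\cR_a$.

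\begin{proposition}\label{prop:tree}
The matrix $\Sigma^\circ$ and all $T\Lambda$ matrices $\Sigma^a$ have their eigenvalues in $[1-\theta,1+\theta]$ and belong to $\cC$. Under $\Sigma^\circ$ the important covariates are those in the roots. Under $\Sigma^a$ they are those in $C_a$ and in the roots of the other $T-1$ trees.
\end{proposition}
In an intact tree, each node is linked to its parent along one Hadamard row and to its children along orthogonal rows, so no effect passes beyond the root. Removing half of each node on the way to a leaf destroys this orthogonality, and the whole chain becomes important. Yet the chain is already present, with the same joint law, inside the intact tree. A rule that takes a maximum over groups can therefore find the same evidence at every leaf.

\section{Discussion}
Under Assumptions 1 and 2 with $\log p\gg\log^2n$, joint screening by ranking has a first transition near $k^*$, where the minimax size drops from $p^{1-o(1)}$ to a quasi-polynomial. When also $2\kappa+2\nu+\xi<1$, it has a second transition at order $s$, where exact selection becomes possible. With a threshold fixed in advance, the second transition does not occur for any $k\le\sqrt p$.

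These are worst-case statements, and they do not contradict good performance under additional structure. The lower bounds concern a single maximization over groups. They do not cover penalized estimators such as that of Cai and Zhang \cite{CZ}, elimination procedures such as PC-simple \cite{BKM}, or iterated screening with data-dependent cut-offs. For ranking rules with $k=n^\gamma$ and $0<\gamma<\nu$, we have determined the order $\log^2n$ of $\log\dr_k$ but not its constant. Closing the gap between $Q_n(\kappa-\gamma/2)$ and $Q_n(\kappa)$ in that range is an open problem.

\section*{Appendix: Proof of Main Theorems}
For $\Sigma\in\cC$ put $v=(-1,\beta^\top)^\top$. The normal equations give $\Sigma v=-(v^\top\Sigma v)e_0$ and $0<v^\top\Sigma v\le1$. Since the eigenvalues of $\Sigma$ lie in $[1/K,K]$,
\begin{equation}\label{eq:basic}
|v|_2^2\le K,\qquad|v|_1\le\sqrt{K(s+1)},\qquad\sum_l\Sigma_{jl}^2=(\Sigma^2)_{jj}\le K.
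\end{equation}
We will twice use the following counting fact: in any finite list of scores, at most $d$ entries are equalled or exceeded by no more than $d$ entries, themselves included.

We begin with three lemmas.

\begin{lemma}\label{lem:chain}
Let $A$ be the $L\times L$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $\theta/2$. If $Ax=(\rho,0,\dots,0)^\top$ with $\rho>0$, then $|x_\ell|\ge(2\rho/\theta)(1-q^2)q^\ell$ for $1\le\ell\le L$.
\end{lemma}
\begin{proof}
The eigenvalues of $A$ lie in $[1-\theta,1+\theta]$, so the solution is unique. For $0\le\ell\le L+1$ put
\[
x_\ell=\frac{2\rho}{\theta}(-1)^{\ell-1}\frac{q^\ell-q^{2L+2-\ell}}{1-q^{2L+2}}.
\]
Since $\theta(q+q^{-1})=2$, we have $x_\ell+\theta(x_{\ell-1}+x_{\ell+1})/2=0$ for $1\le\ell\le L$. Also $x_{L+1}=0$ and $\theta x_0/2=-\rho$. Hence $(x_1,\dots,x_L)$ is the solution. The bound follows from $q^{2L+2-\ell}\le q^{\ell+2}$.
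\end{proof}

To deal with rules that use labels, we \emph{symmetrize}. Draw an independent uniform permutation $\sigma$ of $[p]$, give column $j$ the label $\sigma(j)$, apply the rule, and index the statistics by the original columns. This gives a rule of the same order. The class $\cC$ is closed under permutation of the covariates. Therefore a sure screening guarantee over $\cC$ passes to the symmetrized rule. By averaging, an upper bound on $\PP_\Sigma(D\le d)$ or $\PP_\Sigma(|\hat\cM_t|\le d)$ for the symmetrized rule holds for the original rule at some permutation of $\Sigma$. So it suffices to prove Theorems \ref{thm:small} and \ref{thm:tree} for symmetrized rules.

\begin{lemma}\label{lem:sym}
Let $\chi$ be a permutation of $V\subset[p]$ that leaves the submatrix of $\Sigma$ on $\{0\}\cup V$ unchanged. For a symmetrized rule, the arrays $(\phi_{i,J})_{i\in J\subset V}$ and $(\phi_{\chi(i),\chi(J)})_{i\in J\subset V}$ have the same law under $\PP_\Sigma$.
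\end{lemma}
\begin{proof}
Extend $\chi$ by the identity. Let $Z$ be the data, and let $Z^\chi$ have $j$th column $Z_{\chi(j)}$. The pairs $(Z,\sigma)$ and $(Z^\chi,\sigma\circ\chi)$ produce the same labelled data, so $\phi_{\chi(i),\chi(J)}(Z,\sigma)=\phi_{i,J}(Z^\chi,\sigma\circ\chi)$. The columns in $\{0\}\cup V$ have the same joint law in $Z^\chi$ as in $Z$, and $\sigma\circ\chi$ is uniform and independent of them.
\end{proof}

The third lemma is the deterministic core of the upper bounds. It uses the constants of Section \ref{sec:proc}. Put $\bar\Sigma_{jl}=\Sigma_{jl}I\{|\Sigma_{jl}|>3\eta\}$, and for a path $P=(j_0,\dots,j_r)$ put $\bar w(P)=\prod_{h=1}^r(\bar\Sigma_{j_{h-1}j_h}^2/4)$.

\begin{lemma}\label{lem:paths}
For every $\Sigma\in\cC$ and $i\in\cM_*$, there is a family of at most $\prod_{\ell=1}^{k_\delta}(2s_\ell)$ paths to $i$ whose weights $\bar w(P)$ sum to at least $w_*$.
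\end{lemma}
\begin{proof}
(\textbf{Step I}) We divide $\{0\}\cup\cM_*$ into layers. Put $\cL_0=\{0\}$ and $\cV_1=\cM_*$. For $\ell=1,\dots,k_\delta$, let $\cL_\ell$ consist of those $j\in\cV_\ell$ for which
\begin{equation}\label{eq:layer}
\sum_{l\in\cL_h}\bar\Sigma_{lj}^2\ge\frac{\alpha^{2(\ell-h)}}{|\cV_\ell|}\quad\text{for some }0\le h<\ell,
\end{equation}
and put $\cV_{\ell+1}=\cV_\ell\setminus\cL_\ell$. Finally put $\cL_{k_\delta+1}=\cV_{k_\delta+1}$. Layers may be empty. If $\ell\ge h+2$, every member of $\cL_\ell$ lies in $\cV_{\ell-1}$ and failed (\ref{eq:layer}) at step $\ell-1$. Summing over these members gives
\begin{equation}\label{eq:frob}
\|\bar\Sigma_{\cL_\ell\times\cL_h}\|_F\le\alpha^{\ell-h-1}\qquad(\ell\ge h+2).
\end{equation}

\noindent(\textbf{Step II}) We show that the layers shrink geometrically. In this step, $j$ and $l$ range over $\{0\}\cup\cM_*$. Let $\ell(j)$ be the layer of $j$, and put $y_j=e^{\mu_\delta\ell(j)}v_j$ and $y'_j=(-1)^{\ell(j)}y_j$. Since $\Sigma v$ vanishes outside coordinate $0$ and $\Sigma$ is symmetric,
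\begin{equation}\label{eq:ct}
1\ge\sum_je^{2\mu_\delta\ell(j)}v_j(\Sigma v)_j=\sum_{j,l}\Sigma_{jl}\cosh\{\mu_\delta(\ell(j)-\ell(l))\}\,y_jy_l.
\end{equation}
Let $z=\sinh^2(\mu_\delta/2)$, so that $\cosh\mu_\delta=1+2z$. For integers $g\ge0$ write
\[
\cosh(\mu_\delta g)=(1+z)-z(-1)^g+r_g.
\]
Then $r_0=r_1=0$ and $0\le r_g\le e^{\mu_\delta g}\le q^{-g}$. We have $\sinh^2(\mu/2)=1/(K-1)$, so convexity of $\sinh$ on $[0,\infty)$ gives $(K-1)z\le(1-\delta)^2\le1-\delta$. The first two terms of the decomposition therefore contribute to (\ref{eq:ct}) the amount
\[
(1+z)y^\top\Sigma y-z\,y'^\top\Sigma y'\ge\lambda_{\min}(\Sigma)\{1-(K-1)z\}|y|_2^2\ge\frac\delta K|y|_2^2.
\]
For the terms $r_g$, use $|\Sigma_{jl}|\le|\bar\Sigma_{jl}|+3\eta$. By (\ref{eq:frob}), the Cauchy--Schwarz inequality and $\alpha\le q/2$, the part involving $\bar\Sigma$ is at most
\[
2\sum_{g\ge2}q^{-g}\alpha^{g-1}\sum_h|y_{\cL_{h+g}}|_2|y_{\cL_h}|_2\le\frac{4\alpha}{q^2}|y|_2^2=\frac{\delta}{4K}|y|_2^2.
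\]
Since $|v_j|\ge b$ for every $j$ in the sum, (\ref{eq:basic}) shows that the other part is at most
\[
6\eta\sum_{j,l}e^{\mu_\delta(\ell(j)-\ell(l))}|y_j||y_l|=6\eta|v|_1\sum_je^{2\mu_\delta\ell(j)}|v_j|\le\frac{6\eta|v|_1}{b}|y|_2^2\le\frac\delta{4K}|y|_2^2.
\]
Thus (\ref{eq:ct}) yields $|y|_2^2\le2K/\delta$. Each $j\in\cV_\ell$ has $|y_j|\ge be^{\mu_\delta\ell}$, so $|\cV_\ell|\le Be^{-2\mu_\delta\ell}$. Consequently $|\cV_\ell|\le s_\ell$ for $\ell\le k_\delta$, and $\cV_{k_\delta+1}$ is empty.

\medskip\noindent(\textbf{Step III}) For $j\in\cM_*$, let $F(j)$ be the sum of $\bar w(P)$ over the paths to $j$ within $\{0\}\cup\cM_*$ along which the layer strictly increases. Put $F(0)=1$. There are at most $\prod_{\ell=1}^{k_\delta}(1+|\cL_\ell|)\le\prod_{\ell=1}^{k_\delta}(2s_\ell)$ such paths. We claim that $F(j)\ge\prod_{g=1}^\ell\{\alpha^2/(4s_g)\}$ for $j\in\cL_\ell$. Choose $h$ as in (\ref{eq:layer}). By induction on $\ell$,
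\[
F(j)\ge\sum_{l\in\cL_h}F(l)\frac{\bar\Sigma_{lj}^2}{4}\ge\frac{\alpha^{2(\ell-h)}}{4s_\ell}\prod_{g=1}^h\frac{\alpha^2}{4s_g}\ge\prod_{g=1}^\ell\frac{\alpha^2}{4s_g},
\]
where the last step uses $s_g\ge1$. Every factor of $w_*$ is at most one, so $F(j)\ge w_*$.
\end{proof}

\section*{Proof of Theorem \ref{thm:small}}
\begin{proof}
Put $L=k+1$ and $H=\lfloor(p-L)/(kL)\rfloor$. Then $H+1>p/(2kL)\ge p/(4k^2)$. Form a graph from a main path $0,1,\dots,L$, from $kH$ further disjoint paths of $L$ covariates each, and from isolated vertices. Divide the further paths into $k$ batches of $H$ paths. Let $\Sigma$ have entry $\theta/2$ on each edge and zero elsewhere off the diagonal. Its eigenvalues lie in $[1-\theta,1+\theta]$, and $(1+\theta)/(1-\theta)=K$. Lemma \ref{lem:chain} with $\rho=\theta/2$ shows that $\cM_*=\{1,\dots,L\}$ and $\Sigma\in\cC$.

For $g,h\in\{1,\dots,k\}$, let $V_{gh}$ be the set of covariates left after deleting the $g$th covariate of the main path and of every path in batch $h$. For $j\in V_{gh}$, let $\omega_j^{gh}\le\omega_j$ be the score computed from the groups inside $V_{gh}$. The parts of these $H+1$ paths beyond position $g$ have identical correlation matrices. Each is uncorrelated with the response and with the rest of $V_{gh}$. By Lemma \ref{lem:sym}, the scores $\omega^{gh}$ of their $H+1$ endpoints are exchangeable. Let $A_{gh}$ be the event that at most $d$ of these scores are at least $\omega_L^{gh}$. The counting fact gives $\PP(A_{gh})\le d/(H+1)$.

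A group attaining $\omega_L$ has at most $k-1$ members other than $L$. It therefore avoids some position $g\le k$ of the main path and the whole of some batch $h$. For this pair, $\omega_L^{gh}=\omega_L$. Since covariate $L$ is important, $D\le d$ then implies $A_{gh}$. Hence $\PP(D\le d)\le k^2d/(H+1)\le4k^4d/p$.
\end{proof}

\section*{Proof of Proposition \ref{prop:tree}}
\begin{proof}
All the vectors occurring in the pairs of (\ref{eq:sigma}) are orthonormal. Hence the eigenvalues of $\Sigma^\circ$ belong to $\{1-\theta,1,1+\theta\}$. The two vectors of each pair have disjoint supports, so $\Sigma^\circ$ has unit diagonal. The matrix $\Sigma^a$ is the direct sum of a principal submatrix of $\Sigma^\circ$ and an identity matrix. Its eigenvalues therefore lie in $[1-\theta,1+\theta]$ as well. Both condition numbers are at most $K$.

Different trees are uncorrelated, so the normal equations can be solved tree by tree. In an intact tree with root $u$, the vector of correlations with the response is $\theta T^{-1/2}h_{u,0}$. It is orthogonal to both vectors of every pair that comes from an edge. The covariate block of the correlation matrix therefore fixes it, and it equals the coefficient vector of that tree. Its two nonzero entries are
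\[
\frac{\theta}{\sqrt{2T}}=\sqrt{\frac2T}\,\frac{q}{1+q^2}\ge\sqrt{\frac2T}\,(1-q^2)q\ge b,
\]
by (\ref{eq:adm}) with $\ell=1$.

In $C_a$, the correlation between any member of layer $\ell$ and any member of layer $\ell+1$ is $\theta/(2\sqrt{m_\ell m_{\ell+1}})$. The single member of layer one has correlation $\rho=\theta/\sqrt{2T}$ with the response. Under $\Sigma^a$, all other correlations involving $C_a$ vanish. Substitution in the normal equations shows that the coefficients in layer $\ell$ all equal $x_\ell/\sqrt{m_\ell}$, with $x$ as in Lemma \ref{lem:chain}. Their magnitude is at least $\sqrt{2/(Tm_\ell)}\,(1-q^2)q^\ell\ge b$. In every case, the number of important covariates is at most $2T+\sum_\ell m_\ell\le s$.
\end{proof}

\section*{Proof of Theorem \ref{thm:tree}}
\begin{proof}
(\textbf{Step I}) We couple the models of Section \ref{sec:example}. Let $Z^\circ$ be a sample from $\PP_{\Sigma^\circ}$, with radii $R_1,\dots,R_n$. Let $Z'$ be an independent $n\times p$ standard normal matrix whose rows are then multiplied by the same radii. For each leaf $a$, obtain $Z^a$ from $Z^\circ$ by replacing the columns in $\cR_a$ with those of $Z'$. Then $Z^a$ has law $\PP_{\Sigma^a}$.

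Apply the symmetrized rule to all these samples with the same randomization. Denote the scores by $\omega^\circ$ and $\omega^a$, and put $\Omega_a=\omega^a_{i_a}$. Choose $J_a$ uniformly among the groups attaining $\Omega_a$ in $Z^a$. Every permutation of the union of $\cR_a$ and the isolated covariates leaves $\Sigma^a$ unchanged and fixes $i_a$. By Lemma \ref{lem:sym}, all members of this union are equally likely to lie in $J_a$. The union has at least $p-TN\ge p/2$ members, so
\begin{equation}\label{eq:miss}
\PP(J_a\cap\cR_a\ne\emptyset)\le\frac{2kN}{p}\le\frac{4kL\Lambda}{p}\le\frac kT.
\end{equation}

\noindent(\textbf{Step II}) We prove (i). Let $a$ be a uniformly random leaf, independent of everything above, and let $D^a$ be the minimum model size for $Z^a$. Define two sets of leaves:
\[
\mathcal G=\{a':\Omega_{a'}\ge\Omega_a\},\qquad\mathcal B=\{a':J_{a'}\cap(\cR_{a'}\cup\cR_a)\ne\emptyset\}.
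\]
If $a'\notin\mathcal B$, the response and the columns in $J_{a'}$ are the same in $Z^a$ and $Z^{a'}$, so $\omega^a_{i_{a'}}\ge\Omega_{a'}$. Since $i_a$ is important under $\Sigma^a$, it follows that $D^a\ge|\mathcal G|-|\mathcal B|$.

There are $T\Lambda$ leaves, so the counting fact gives $\PP(|\mathcal G|\le2\varepsilon T\Lambda)\le2\varepsilon$. For fixed $a'$, the group $J_{a'}$ meets at most $k$ trees, so it meets $\cR_a$ with probability at most $k/T$. With (\ref{eq:miss}), this gives $\EE|\mathcal B|\le2k\Lambda$. By Markov's inequality,
\[
\PP(D^a\le\varepsilon T\Lambda)\le\PP(|\mathcal G|\le2\varepsilon T\Lambda)+\PP(|\mathcal B|\ge\varepsilon T\Lambda)\le2\varepsilon+\frac{2k}{\varepsilon T}.
\]
The same bound then holds for at least one fixed leaf $a$.

\medskip\noindent(\textbf{Step III}) We prove (ii). The hypothesis, applied to $\Sigma^a$, gives $\PP(\Omega_a>t)\ge1-\varepsilon$ for every leaf $a$. If $J_a\cap\cR_a=\emptyset$, then $\omega^\circ_{i_a}\ge\Omega_a$. By (\ref{eq:miss}),
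\[
\PP(\omega^\circ_{i_a}\le t)\le\varepsilon+4kL\Lambda/p.
\]
If the screened set for $Z^\circ$ has at most $T\Lambda/2$ members, then at least half of the covariates $i_a$ have $\omega^\circ_{i_a}\le t$. Markov's inequality completes the proof.
\end{proof}

\section*{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Condition on a sample with $\|\hat S-\Sigma\|_\infty\le\eta$. The probability of the complementary event is bounded by (\ref{eq:kendall}). If $|\hat S_{jl}|>2\eta$, then $|\hat S_{jl}|\le2|\Sigma_{jl}|$. If $|\Sigma_{jl}|>3\eta$, then $|\hat S_{jl}|>2\eta$ and $|\hat S_{jl}|\ge|\Sigma_{jl}|/2$. Hence
\[
\bar\Sigma_{jl}^2/4\le\hat w_{jl}\le4\Sigma_{jl}^2.
\]
Let $W_i$ be the sum of $\hat w(P)$ over all paths to $i$. Lemma \ref{lem:paths} and (\ref{eq:basic}) give
\[
\min_{i\in\cM_*}W_i\ge w_*,\qquad\sum_{i=1}^pW_i\le\sum_{r=1}^{k_\delta}(4K)^r\le2(4K)^{k_\delta}.
\]
Given the sample, the scores are independent, and $\omega_i\le t$ has probability $\prod_P\exp(-\hat w(P)/t)=\exp(-W_i/t)$. So the probability that some important covariate is missed is at most $se^{-n}$. Moreover, $|\hat\cM_t|$ is a sum of independent indicators with mean at most $M=2n(4K)^{k_\delta}/w_*$. Therefore $\EE\exp|\hat\cM_t|\le e^{(e-1)M}$, and
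\[
\PP(|\hat\cM_t|>3M)\le e^{-M}\le e^{-n}.
\]
The quantity $3M$ is the bound in the theorem.
\end{proof}

\section*{Proof of Theorem \ref{thm:main}}
\begin{proof}
We use one Riemann sum. Suppose that $B'=n^{2x+o(1)}$ with $x>0$, that $s'=n^{\nu+o(1)}$, that $\mu'\to\mu$, and that $L=\lfloor\log B'/(2\mu')\rfloor$. The substitution $u=x-\mu\ell/\log n$ gives
\begin{equation}\label{eq:riemann}
\prod_{\ell=1}^L\min\{s',B'e^{-2\mu'\ell}\}=Q_n(x)^{1+o(1)}.
\end{equation}
Since $L=O(\log n)$, this remains true if each factor is changed by a uniform factor $n^{o(1)}$, or if a bounded number of factors is omitted. We take $C=1+\{1-\log(1-q^2)\}/\mu$.

(a) If $k\le k^*-C$, the hypotheses of Theorem \ref{thm:small} hold for large $n$. Hence $0.9\le4k^4\dr_k/p$.

(b) Put $t_n=\min\{\sqrt{s/k},\log n\}$ and $T=\lceil kt_n\rceil$. Then $t_n\to\infty$, $T=o(s)$ and $T=n^{\gamma+o(1)}$. Choose
\begin{equation}\label{eq:choice}
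\begin{gathered}
B'=\frac{2(1-q^2)^2}{Tb^2},\qquad L=\Big\lfloor\frac{\log B'}{2\mu}\Big\rfloor,\qquad m_1=m_L=1,\\
m_\ell=\text{the largest power of two not exceeding }\min\{s/(2L),B'e^{-2\mu\ell}\}\quad(1<\ell<L).
\end{gathered}
\end{equation}
For large $n$ the first two conditions of (\ref{eq:adm}) hold. Since $\gamma\le\nu<2\kappa$, (\ref{eq:riemann}) gives $\Lambda=Q_n(\kappa-\gamma/2)^{1+o(1)}$.

If $4TL\Lambda>p$, halve the values $m_\ell\ge2$ one at a time until the third condition holds. This eventually happens, because $4TL=o(n)$. Each halving divides $\Lambda$ by at most $3$, so in this case the final value satisfies $T\Lambda>p/(12L)$. Now apply Theorem \ref{thm:tree}(i) with $\varepsilon=t_n^{-1/2}\ge(\log n)^{-1/2}$. Its bound is at most $4t_n^{-1/2}\to0$. Hence $\dr_k>\varepsilon T\Lambda$ for large $n$, which proves (b).

(c) Take $\delta=1/\log n$ in Theorem \ref{thm:upper}. For large $n$,
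\[
k_\delta=k^*+\frac{\log\log n}{2\mu}+O(1)\le k^*+C\log\log n.
\]
We have $16K/\alpha^2=O(\log^2n)$, so the size bound is $Q_n(\kappa)^{1+o(1)}$ by (\ref{eq:riemann}). The quantity $n\eta^2$ has order $n^{1-2\kappa-\nu}/\log^2n$. By Assumption 2, the failure probability tends to zero.

(d) The upper bounds are in (c). The lower bound on $\dr_k$ is (b) with $\gamma=0$. For $\dt_k$, use (\ref{eq:choice}) with $T=1$. Then $\Lambda=Q_n(\kappa)^{1+o(1)}=p^{o(1)}$, so (\ref{eq:adm}) holds and $8kL\Lambda/p\to0$ for $k\le\sqrt p$. Theorem \ref{thm:tree}(ii) with $\varepsilon=0.1$ gives $\dt_k>\Lambda/2$ for large $n$.
\end{proof}

\section*{Proof of Theorem \ref{thm:pop}}
\begin{proof}
(\textbf{Step I}) For the upper bound take $\delta=1/\log n$. Let $\psi=\prod_{h=1}^r\Sigma_{j_{h-1}j_h}^2$ for $r\le k_\delta$, and $\psi=0$ otherwise. By Lemma \ref{lem:paths}, every important covariate has score at least $w_*/\prod_\ell(2s_\ell)$. By (\ref{eq:basic}), the scores sum to at most $k_\delta K^{k_\delta}$. Hence, by (\ref{eq:riemann}),
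\[
D\le k_\delta K^{k_\delta}w_*^{-1}\prod_{\ell=1}^{k_\delta}(2s_\ell)=Q_n(\kappa)^{2+o(1)}.
\]

\noindent(\textbf{Step II}) For the lower bound use (\ref{eq:choice}) with $T=k+1$. Let $k'$ be the power of two in $[k,2k)$, and put $g_\ell=\min(k',m_\ell)$. For large $n$ we have $2g_2\le m_2$, because $m_2=n^{\nu+o(1)}$. Start from a matrix $\Sigma^a$, keep its chain, and replace each of its $k$ intact trees by the following \emph{thin tree} of depth $L$.

The root has two covariates, each with correlation $\theta/\sqrt{2T}$ with the response, and it has one child. A node at depth $\ell\ge2$ has $g_\ell$ covariates. For $2\le\ell<L$ it has $m_\ell m_{\ell+1}/(g_\ell g_{\ell+1})$ children. The correlation between a covariate of a node at depth $\ell$ and a covariate of one of its children is $\theta/(2\sqrt{m_\ell m_{\ell+1}})$. For the second covariate of the root, the sign is reversed. All other correlations involving the thin tree are zero. Since $g_\ell=n^{o(1)}$, (\ref{eq:riemann}) shows that each thin tree has $Q_n(\kappa)^{2+o(1)}$ leaves, and that the whole construction uses $Q_n(\kappa)^{2+o(1)}\le p$ covariates. Let the remaining covariates be isolated, and call the resulting matrix $\Sigma$.

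We check that $\Sigma\in\cC$. Replace the two coordinates of each thin root by their normalized sum and difference. Apart from a zero block, $\Sigma-I$ then splits into $k+1$ blocks. The first acts on the response, the chain and the $k$ sums. It is a compression of $\Sigma^a-I$, so its norm is at most $\theta$. Each other block acts on one difference and the rest of its thin tree. Ordered by depth, it is block tridiagonal with zero diagonal blocks. The block between depths one and two has norm $(\theta/2)\sqrt{2g_2/m_2}\le\theta/2$. The block between depths $\ell\ge2$ and $\ell+1$ is a direct sum of constant matrices, each with $m_\ell m_{\ell+1}$ entries, so it has norm $\theta/2$. Thus $\Sigma-I$ has norm at most $\theta$. The covariate block of $\Sigma$ fixes each root sum, so the nonzero coefficients are the same as under $\Sigma^a$. Hence $\Sigma\in\cC$.

\medskip\noindent(\textbf{Step III}) Fix any $\psi$, and take a sequence of indices attaining the score of the important covariate $i_a$. It contains at most $k-1$ other covariates, so it avoids one thin tree. Take any leaf of that tree. The sequence contains at most $g_\ell$ members of layer $\ell$ of the chain. Replace them by distinct covariates of the node at depth $\ell$ on the way to this leaf, using the first covariate at the root. The correlation matrix of the sequence does not change. Hence the covariate at every leaf of this thin tree has score at least $\omega_{i_a}$, and $D\ge Q_n(\kappa)^{2-o(1)}$.
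\end{proof}

\section*{Proof of Theorem \ref{thm:subset}}
\begin{proof}
Put $\lambda=b^2/(8K)$ and $\eta'=b/\{8K^{3/2}(s+1)\}$. By (\ref{eq:kendall}) and $2\kappa+2\nu+\xi<1$, the event $\|\hat S-\Sigma\|_\infty\le\eta'$ has probability tending to one uniformly. We work on this event. Every vector $\Delta$ with at most $2s$ nonzero entries satisfies
\[
\Delta^\top\hat S\Delta\ge(1/K-2s\eta')|\Delta|_2^2\ge|\Delta|_2^2/(2K).
\]
So $\hat S_{J\times J}$ is positive definite for $|J|\le s$, and $1-(\hat\rho^c_J)^2$ is the minimum of $x^\top\hat Sx$ over vectors $x$ supported on $\{0\}\cup J$ with $x_0=-1$. Write the minimizer as $v+\Delta$. Then $\Delta_0=0$, so $\Delta^\top\Sigma v=0$. Also, $\Delta$ has at most $2s$ nonzero entries, and $|\Delta|_2^2\ge b^2|\cM_*\setminus J|$. Since $1-(\hat\rho^c_{\cM_*})^2\le v^\top\hat Sv$, (\ref{eq:basic}) gives
\begin{align*}
(\hat\rho^c_{\cM_*})^2-(\hat\rho^c_J)^2&\ge\Delta^\top\hat S\Delta+2\Delta^\top(\hat S-\Sigma)v\ge\frac{|\Delta|_2^2}{2K}-2\eta'\sqrt{2Ks(s+1)}\,|\Delta|_2\\
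&\ge\frac{|\Delta|_2^2}{4K}-8K^2s(s+1)\eta'^2>2\lambda|\cM_*\setminus J|-\lambda.
\end{align*}
The penalized statistic of $\cM_*$ therefore exceeds that of $J$ by more than $\lambda(|J\triangle\cM_*|-1)$. Hence $\cM_*$ is the unique maximizing group. Its members attain the maximal score, and every other covariate has a strictly smaller score.
\end{proof}

\end{document}
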